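# Contrastive Learning without Augmentation Overlap: A Characterization via One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of contrastive learning attribute its success to the overlap between augmentation distributions. The standard objection is that real augmentations hardly overlap, and that an encoder of limited capacity can succeed anyway. We determine when limited size can replace overlap. If one-way functions do not exist, it cannot. For every efficiently samplable augmentation, every bounded contrastive loss and all but polynomially many encoder sizes, some near-minimizer makes as many errors as a constant guess makes on the non-overlapping samples. This error is also what the normalized loss of Augmentation Component Analysis (ACA) guarantees when augmentations preserve labels. If one-way functions exist, there is a data distribution on which random masking creates exponentially little overlap, yet every near-minimizer of polynomial size has an accurate linear probe. The main step needs no complexity assumption. It shows that a generative model of repeated augmentation, run with a fixed seed, erases the labels of non-overlapping samples from any encoder at almost no cost in loss.

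## 1 Introduction

Contrastive learning groups samples by meaning although it only sees pairs of views of the same sample. Han et al. (2023) explain this by describing a sample through its augmentation distribution, which they call the *augmentation feature*. Similar samples have overlapping augmentation features, and their ACA loss performs PCA on these features. Their isometry theorems assume a universal encoder and have an error governed by a singular value $\sigma_{k+1}$. When augmentations are disjoint, $\sigma_{k+1}=1$ and the lower bounds in these theorems are empty.

Saunshi et al. (2022) argue that the disjoint regime is the realistic one. They show that it has useless minimizers, and conclude that the encoder class must explain success. However, their useless minimizers shuffle the identities of all samples, which may require a table as large as the population. Later theories assume that the encoder class cannot perform such a shuffle. This leaves a basic question open:

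*Can a bound on the size of a general network do the job of augmentation overlap?*

We show that it can if and only if one-way functions exist. The idea is to compress the augmentation feature by sampling from it with a fixed seed. After enough rounds of augmentation, two views of one sample have almost the same distribution, so the seed gives them the same code. Samples that do not overlap receive different codes. Hashing the code then performs the shuffle, with a network little larger than a generative model of the augmentation. The only possible obstacle is that no small generative model exists, and in that case the data yield a one-way function.

The contributions are as follows.

- We prove that overlap is necessary for polynomial-size contrastive learning exactly when one-way functions do not exist. In that case, for augmentations that preserve labels, one overlap statistic determines the best error that a contrastive loss can guarantee (Theorem 4.1).
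- We give an unconditional reduction from generative models to bad near-minimizers. It covers arbitrary augmentations, InfoNCE and ACA, and arbitrary downstream heads (Theorem 4.3).
- We show that, given such a model, the spectral gap used in the universal-encoder analysis of ACA is also necessary for small encoders, after a small fraction of the data is discarded (Theorem 4.4).

## 2 Related Work

**Augmentation Overlap.** HaoChen et al. (2021), Wang et al. (2022), Han et al. (2023) and Zhang et al. (2025) derive guarantees from overlap or from connectivity of the augmentation graph. We study the converse.

**Inductive Bias.** The closest result is the lower bound of Saunshi et al. (2022), whose idea of reassigning embeddings we use. It concerns unrestricted functions and disjoint augmentations. Ours concerns encoders of polynomial size and allows any pattern of overlap. HaoChen and Ma (2023) and Parulekar et al. (2023) obtain guarantees without overlap by assuming that the function class cannot split a cluster without separating positive pairs. Our results identify the cost of such a guarantee for general networks.

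**Tools from Probability and Complexity.** Sampling with shared randomness goes back to Broder (1997). Bun et al. (2023) showed that it can be done efficiently if one-way functions do not exist. Lemma 4.2 combines a simple form of it with the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). Lemma 4.5 is an extrapolation argument in the style of Impagliazzo and Levin (1990). We also use recursive cutting (Kannan et al., 2004), the counting of exceptional network sizes (Błasiok et al., 2024), and the idea behind the commitment scheme of Naor (1991). Degwekar et al. (2019) prove an analogous connection between robust classification and cryptography.

## 3 Notations

**Data.** A natural sample $\bar X\in\{0,1\}^n$ has a label $Y=y(\bar X)\in[c]$. Its views $X,X^+\in\{0,1\}^n$ are drawn independently from $p(\cdot\mid\bar X)$. We call this setting a *scheme*. It is *label-consistent* if $X$ determines $Y$.

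Let $T(x,\cdot)$ be the law of $X^+$ given $X=x$. The operator $T$ is self-adjoint on $L^2$ of the view distribution. Its nonzero eigenvalues are the squares of the singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ of the matrix $p(\bar x,x)/\sqrt{p(\bar x)p(x)}$. This matrix is the normalized augmentation feature of Han et al.

**Overlap.** Let $p_t(\cdot\mid\bar x)=\sum_x p(x\mid\bar x)T^t(x,\cdot)$, so that $p_0$ is the augmentation feature. With $\bar X'$ a random natural sample, define

$$\omega_t(\bar x)=\mathbb E_{\bar X'}\sum_z\min\{p_t(z\mid\bar x),\,p_t(z\mid\bar X')\}.$$

Taking $t>0$ gives credit for overlap through chains of intermediate samples. Markov kernels contract total variation, so $\omega_t$ is non-decreasing in $t$. We call $\bar x$ *isolated* if $\omega_t(\bar x)<\theta$, and put

$$e(t,\theta)=\min_{y_0\in[c]}\Pr[\omega_t(\bar X)<\theta,\ Y\ne y_0],\qquad e(r)=e(r,1/r).$$

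This is the error that the best constant guess makes on the isolated samples.

**Encoders.** An encoder is a Boolean circuit $f:\{0,1\}^n\to\{0,1\}^m$, whose output encodes an embedding. Its size is its number of gates, and constants are free. Circuits and finite-precision neural networks simulate each other with polynomial overhead. We write $\operatorname{err}(f)=\min_g\Pr[g(f(X))\ne Y]$, where the head $g$ is arbitrary.

**Losses.** A *contrastive loss* has the form

$$\mathcal L(f)=\mathbb E\,\ell\big(f(X),f(X^+),f(X_1^-),\dots,f(X_b^-)\big),$$

where the negatives $X_i^-$ are independent views, $\ell$ takes values in $[0,\Lambda]$ with $\Lambda\ge1$, and

$$\ell(v,v,\mathbf w)+\ell(v',v',\mathbf w)\le\ell(v,v',\mathbf w)+\ell(v',v,\mathbf w).\tag{1}$$

Condition (1) says that alignment is never penalized. InfoNCE on the sphere satisfies it, and so do the spectral and ACA-PC losses on bounded embeddings, after adding a constant. The implementation of ACA-PC normalizes the embeddings and uses a tunable weight $K$. Up to a constant, it is

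$$\mathcal L_K(f)=\mathbb E\|f(X)-f(X^+)\|^2+K\,\mathbb E\langle f(X),f(X^-)\rangle^2 .$$

For this loss, the output is read as $k$ integers of equal bit length, each with a sign and a positive magnitude, and is scaled to unit norm.

Let $\mathrm{OPT}(S)$ be the least loss among encoders of size at most $S$. An *$(S,\delta)$-minimizer* has size at most $S$ and loss at most $\mathrm{OPT}(S)+\delta$. Let $\operatorname{Err}(S,\delta)$ be the largest $\operatorname{err}(f)$ among these encoders. This is the best error bound that follows from near-optimality within the class.

**Asymptotics.** Families are indexed by $n$ in an infinite set of integers, and asymptotic statements refer to all large $n$ in that set. The parameters $c,m,b,\Lambda$ are polynomially bounded. A family of schemes is *samplable* if polynomial-size circuits generate $(Y,X,X^+)$ from uniform bits.

A *one-way function* is a family of polynomial-size circuits that every polynomial-size family inverts with only negligible probability, on the image of a uniform input. This is the non-uniform, infinitely-often notion.

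## 4 Overlap and Encoders of Bounded Size

We formalize the necessity of overlap as the following statement.

> **(N)** For every samplable family, every contrastive loss and all inverse polynomials $\delta,\varepsilon$, there is a polynomial $r$ such that $\operatorname{Err}(S,\delta)\ge e(r)-\varepsilon$ for all but at most $r$ sizes $S$.

**Theorem 4.1 (Main theorem).** *Statement (N) holds if and only if one-way functions do not exist. More precisely:*

*(a) If one-way functions do not exist, then (N) holds.*

*(b) In that case the bound is attained. For every samplable label-consistent family, polynomial $r$ and inverse polynomial $\varepsilon$, there are polynomially bounded $k,1/K,1/\delta$ such that $\mathcal L_K$ satisfies $\operatorname{Err}(S,\delta)\le e(r)+\varepsilon$ for all but polynomially many sizes $S$.*

*(c) If one-way functions exist, there is a samplable label-consistent family with $e(r)=1/2$ for all $r\le2^{\Omega(n)}$ that has the following property. For $\mathcal L_K$ with $k=K=2$ and every polynomially bounded $S\ge1$, every $(S,\delta)$-minimizer has a linear probe with error at most $8\delta+n^{-\omega(1)}$.*

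Parts (a) and (b) are proved in Appendix E, and part (c) in Appendix F. The rest of this section gives the steps toward (a). Sections 4.1 and 4.2 concern a single scheme and make no complexity assumption.

### 4.1 A Code for the Augmentation Feature

Fix $t\ge1$ and let $Z\sim T^t(X,\cdot)$. An *autoregressive model* consists of circuits $q_1,\dots,q_n$ with outputs in $[0,1]$, written in binary. Its size $s\ge n$ counts all gates and output wires. Its error is

$$\eta=\sum_{i=1}^n\mathbb E\,\big|q_i(X,Z_{<i})-\Pr[Z_i=1\mid X,Z_{<i}]\big|.$$

A model with excess log-loss $\gamma$ has $\eta\le\sqrt{n\gamma/2}$, by inequality (2) in Appendix A.

Given a seed $u\in[0,1]^n$, let $\hat R_u(x)$ be the string generated by $z_i=\mathbf 1\{u_i<q_i(x,z_{<i})\}$. For a fixed seed, this map has size $O(s)$. Define $R_u(\bar x)$ in the same way from the true next-bit probabilities of $p_t(\cdot\mid\bar x)$. For a uniform seed, $R_u(\bar x)$ has law $p_t(\cdot\mid\bar x)$.

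**Lemma 4.2 (One view reveals the code).** *For a uniform seed $u$,*

$$\Pr[\hat R_u(X)\ne R_u(\bar X)]\le\zeta:=\eta+\sqrt{\frac{n\,I(X;X^+)}{2t}}.$$

See Appendix A for the proof. Information is measured in nats, so $I(X;X^+)\le n$. Polynomially many steps therefore make the second term small on every scheme, even if the walk needs exponential time to mix.

### 4.2 Scrambling the Isolated Samples

We keep a given encoder on the few codes that occur often. All other codes are hashed into a small table of embeddings.

**Theorem 4.3 (Scrambling).** *Suppose that $T^t$ has an autoregressive model of size $s$, and let $\zeta$ be as in Lemma 4.2. Fix a contrastive loss and $\varepsilon\in(0,1)$. Put $B=b+2$ and $\theta=\varepsilon^4/(200cB^4)$. For every encoder $f$ there is an encoder $f'$ with*

$$\begin{aligned}\operatorname{size}(f')&\le\operatorname{size}(f)+O\big(s+cB^4(n+m)/\varepsilon^3\big),\\ \mathcal L(f')&\le\mathcal L(f)+\Lambda(3B\zeta+\varepsilon),\\ \operatorname{err}(f')&\ge e(t,\theta)-3\zeta-\varepsilon .\end{aligned}$$

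The proof is in Appendix B. The encoder $f$ need not be aligned or optimal. The added size depends neither on $f$ nor on the number of natural samples. Thus, if the near-minimizers of a contrastive loss reliably beat $e(t,\theta)$, repeated augmentation must be hard to model on that very distribution.

The same code gives a statement in the spectral language of ACA. After rescaling the embeddings, the unnormalized ACA-PC loss is

$$\mathcal L_{\rm PC}(f)=-2\,\mathbb E\langle f(X),f(X^+)\rangle+\mathbb E\langle f(X),f(X^-)\rangle^2 .$$

Its minimum over all functions into $\mathbb R^k$ is $-\sum_{i\le k}\sigma_i^4\ge-k$, by the Eckart–Young theorem.

**Theorem 4.4 (Necessity of the spectral gap).** *Let $Y\in\{\pm1\}$, $k\ge1$ and $\tau\in(0,1)$. Suppose that $T^t$ has an autoregressive model of size $s$ with $\zeta\le\tau/(24(k+1))$. Put $\phi=\tau/(288(k+1)tn)$. At least one of the following holds.*

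1. *After conditioning $(\bar X,X)$ on an event of probability at least $1-\tau$, the scheme has $\sigma_{k+1}\le1-\phi^2/2$.*
2. *Some $f$ into $\mathbb R^k$, computed by $O(s+kn)$ gates and a real linear layer, satisfies*
$$\mathcal L_{\rm PC}(f)\le-k+96(k+1)^2\zeta/\tau\qquad\text{and}\qquad\operatorname{Cov}(f(X),Y)=0 .$$

The proof is in Appendix C. In the first case the gap comes from overlaps already present, because conditioning only deletes pairs. In the second case a small encoder competes with the universal one, yet its least-squares probe is constant. The same is true of the averaged embedding $\mathbb E[f(X)\mid\bar X]$ that ACA assigns to natural samples, since it has the same covariance with $Y$.

### 4.3 From Inversion to Generative Models

It remains to supply the model.

**Lemma 4.5.** *Suppose that one-way functions do not exist. For every samplable family, polynomial $t$ and inverse polynomial $\eta$, the kernel $T^t$ has an autoregressive model of polynomial size and error at most $\eta$. If the family is label-consistent, a polynomial-size circuit also predicts $Y$ from $X$ with error at most $\eta$.*

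The proof, in Appendix D, inverts twice. The first inversion simulates the walk, and the second predicts its endpoint one bit at a time.

## 5 A Case Study: Random Masking

The family in Theorem 4.1(c) uses an ordinary augmentation. Let $G:\{0,1\}^d\to\{0,1\}^{24d}$ be a pseudorandom generator, and let $\Gamma$ be a suitable fixed $24d\times d$ binary matrix. A natural sample is

$$\bar X=\big(Y,\ G(w)\oplus\Gamma\xi\big),$$

where $Y\in\{\pm1\}$ and $w,\xi\in\{0,1\}^d$ are uniform and independent. The augmentation keeps $Y$, divides the other coordinates into blocks of four, and masks one random coordinate in each block. Using two bits per maskable coordinate, we may take $n=48d+1$.

Every view determines $\xi$, so each class falls into at least $2^d$ disconnected parts. A universal encoder can therefore minimize the loss by reading one bit of $\xi$ and ignoring $Y$. To a polynomial-size encoder, however, the data look like uniform strings. For uniform strings, masking connects each class with spectral gap $1/4$, so the encoder must learn $Y$.

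## 6 Conclusion

A bound on network size can replace augmentation overlap exactly when one-way functions exist. Since these are widely believed to exist, the result does not say that real augmentations must overlap. It says that a guarantee without overlap, for general networks of all polynomial sizes, must rest on cryptographic hardness of the data. Such a guarantee also conflicts with accurate generative modeling of repeated augmentation on the same data.

The results have three limits. First, they concern all near-minimizers at a tolerance fixed before the size, so they leave room for explanations based on a particular optimizer or a narrow architecture. Second, they separate polynomial from superpolynomial scales, and do not derive a constant spectral gap. Third, they do not treat the projection term of the full ACA objective. Whether a constant gap against small encoders forces a constant true gap, in the absence of one-way functions, remains open.

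## A Proof of Lemma 4.2

Run two samplers, with next-bit probabilities $P_i$ and $Q_i$, on the same uniform seed. Let $z\sim P$ be the output of the first. If the outputs differ, then some $u_i$ lies between $P_i(z_{<i})$ and $Q_i(z_{<i})$. Since $u_i$ is independent of $z_{<i}$,

$$\Pr[\text{outputs differ}]\le\sum_i\mathbb E_{z\sim P}|P_i(z_{<i})-Q_i(z_{<i})|\le\sqrt{n\,\mathrm{KL}(P\|Q)/2}.\tag{2}$$

The last step uses Pinsker's inequality, Cauchy–Schwarz and the chain rule.

Take $P=T^t(X,\cdot)$. Compare it first with the model and then with $p_t(\cdot\mid\bar X)$. A union bound and Jensen's inequality give

$$\Pr[\hat R_u(X)\ne R_u(\bar X)]\le\eta+\sqrt{n\,I(X;Z\mid\bar X)/2}.$$

Let $X_0=X^+$ and $X_1=X$, and continue the chain with kernel $T$, so that $X_{t+1}=Z$. This chain is stationary. Put $I_j=I(X_0;X_j)$. Since $X_0\to\bar X\to X_1\to Z$ is a Markov chain,

$$I(X;Z\mid\bar X)=I(X_1;Z)-I(\bar X;Z)\le I_t-I_{t+1}.$$

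The Markov property also gives $I_j-I_{j+1}=I(X_1;X_{j+1}\mid X_0)$, which is non-increasing in $j$ by data processing. The first $t$ differences sum to at most $I_1$. Hence $I_t-I_{t+1}\le I_1/t$. ∎

## B Proof of Theorem 4.3

Let $M=32cB^4/\varepsilon^3$, and let $J$ be a power of two in $[2B^2/\varepsilon,\,4B^2/\varepsilon]$. Then

$$3M\theta\le\varepsilon/2,\qquad\kappa:=\sqrt{(c+1)J/M}\le\varepsilon/(2B),\qquad J^2\le M .$$

**The seed.** For a given $u$, call a string $z$ *heavy* if $\Pr[R_u(\bar X)=z]\ge1/M$, and *light* otherwise. A natural sample is heavy or light according to its code.

A uniform seed couples $p_t(\cdot\mid\bar x)$ and $p_t(\cdot\mid\bar x')$. Under any coupling, the probability of equality is at most the overlap of the two laws. Therefore

$$\mathbb E_u\Pr_{\bar X'}[R_u(\bar X')=R_u(\bar x)]\le\omega_t(\bar x).$$

By Markov's inequality, an isolated sample is heavy with probability at most $M\theta$. Using Lemma 4.2 and Markov's inequality twice more, fix a seed, omitted from now on, such that

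$$\Pr[\hat R(X)\ne R(\bar X)]\le3\zeta,\qquad\Pr[\bar X\text{ is isolated and heavy}]\le3M\theta .\tag{3}$$

**The hash.** Partition the event that $\bar X$ is light into $A_0,\dots,A_c$. On $A_0$ the sample is not isolated. On $A_y$ with $y\in[c]$, it is isolated and has label $y$.

Let $h:\{0,1\}^n\to[J]$ be a uniformly random affine map over $\mathbb F_2$, and write $H=h(R(\bar X))$. The values of $h$ are uniform and pairwise independent. So $\Pr[A_y,H=j]$, as a function of $h$, has mean $\Pr[A_y]/J$ and variance at most

$$\frac1J\sum_z\Pr[A_y,R(\bar X)=z]^2\le\frac{\Pr[A_y]}{JM}.$$

Summing standard deviations and applying Cauchy–Schwarz, we can fix $h$ with

$$\sum_{y=0}^c\sum_{j=1}^J\Big|\Pr[A_y,H=j]-\frac{\Pr[A_y]}J\Big|\le\kappa .\tag{4}$$

**The encoder.** For a table $v_1,\dots,v_J\in\{0,1\}^m$, define

$$f'(x)=\begin{cases}f(x)&\text{if }\hat R(x)\text{ is heavy},\\ v_{h(\hat R(x))}&\text{otherwise.}\end{cases}$$

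There are at most $M$ heavy strings. The code, the list of heavy strings, the hash and the table together use $O(s+M(n+m))$ gates.

**The error.** For any table and any head $g$, (3) and (4) give

$$\begin{aligned}\Pr[g(f'(X))\ne Y]&\ge\sum_j\ \sum_{y\in[c]\setminus\{g(v_j)\}}\Pr[A_y,H=j]-3\zeta\\&\ge\min_{y_0}\sum_{y\in[c]\setminus\{y_0\}}\Pr[A_y]-\kappa-3\zeta\\&\ge e(t,\theta)-3M\theta-\kappa-3\zeta .\end{aligned}$$

This is at least $e(t,\theta)-\varepsilon-3\zeta$.

**The loss.** Let $\nu$ be the law of $f(X)$ given that $\bar X$ is light. If no sample is light, take any law. Draw the table entries independently from $\nu$. One evaluation of $\ell$ uses $B$ views of $b+1$ independent natural samples. We change this experiment in three steps.

1. Replace $\hat R$ of each view by $R$ of its natural sample. By (3), this costs at most $3B\zeta$ in total variation.
2. Replace the index $H$ of each light sample by an independent uniform index. A light sample now enters only through its index, so by (4) this costs at most $B\kappa\le\varepsilon/2$.
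3. Give each light sample a fresh draw from $\nu$. This agrees with the previous experiment unless two indices coincide, so it costs at most $B^2/J\le\varepsilon/2$.

In the final experiment, the negatives are independent and have the law of $f(X)$. The positive pair has the law of $(f(X),f(X^+))$ when $\bar X$ is heavy, and of $(f(X),f(X))$ when it is light.

Given that $\bar X$ is light, $(f(X),f(X^+))$ is exchangeable and independent of the negatives. So (1) shows that the final experiment has loss at most $\mathcal L(f)$. Hence the average of $\mathcal L(f')$ over tables is at most $\mathcal L(f)+\Lambda(3B\zeta+\varepsilon)$, and some table meets this bound. ∎

## C Proof of Theorem 4.4

Consider the bipartite graph on natural samples and views of positive probability, with edge weights $p(\bar x,x)$. The degree $d_v$ of a vertex is its marginal probability, so the total volume is $2$.

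Start with one piece containing all vertices. Split a piece whenever it has a bipartition whose crossing weight is less than $\phi$ times the volume of the smaller side. Volumes always use the original degrees. Charge each cut to its smaller side. A vertex $v$ is on the smaller side at most $\log_2(2/d_v)$ times. Each marginal has entropy at most $n$ bits, so the total weight cut is

$$\beta\le\phi\sum_vd_v\log_2(2/d_v)\le\phi(2n+2)\le4n\phi .$$

Order the final pieces by decreasing probability of containing $\bar X$.

**Case 1: the first $k$ pieces have probability at least $1-\tau/2$.** Keep only the edges inside these pieces. Their weight is at least $1-\tau/2-\beta\ge1-\tau$. The conditioned matrix is block diagonal with at most $k$ blocks. Deleting edges only lowers degrees, so each block has conductance at least $\phi$. By Cheeger's inequality, the second eigenvalue of its normalized adjacency matrix is at most $1-\phi^2/2$. The block's singular values are eigenvalues of that matrix, so at most one per block exceeds this bound. This gives the first alternative.

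**Case 2: the other pieces have probability more than $\tau/2$.** Deal the pieces cyclically, in order, into $k+1$ groups. The last group is the lightest. Each of its pieces is at least as heavy as each of the next $k$ pieces. So every group contains $\bar X$ with probability at least $\tau'=\tau/(2(k+1))$.

For a uniform seed, $(\bar X,R_u(\bar X))$ is distributed as the two ends of a stationary walk of $2t+1$ edges. The ends lie in different groups with probability at most $(2t+1)\beta\le\tau'/12$. Also $\zeta\le\tau'/12$. By Markov's inequality, fix a seed for which the first probability is at most $\tau'/4$ and $\Pr[\hat R(X)\ne R(\bar X)]\le3\zeta$.

Then $\hat R(X)$ lies in each group with probability at least $\tau'/2$. Any $k$ strings miss some group, so they carry at most $1-\tau'/2$ of the law of $\hat R(X)$.

Put $\rho=\tau'/(2(k+1))$. Sweep $\{0,1\}^n$ in lexicographic order, and close an interval as soon as its mass under $\hat R(X)$ reaches $\rho$. If at most $k$ intervals closed, the mass outside their last elements would be less than $(k+1)\rho=\tau'/2$, a contradiction. So $\{0,1\}^n$ splits into $k+1$ intervals of mass at least $\rho$. The indicators of the interval containing $\hat R(x)$ are computed by $O(s+kn)$ gates.

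These indicators span a space of dimension $k+1$, and zero covariance with $Y$ is one linear constraint. Choose orthonormal $f_1,\dots,f_k$ in this space that satisfy it. Bessel's inequality gives $\|f(x)\|^2\le1/\rho$, and orthonormality gives $\mathbb E\langle f(X),f(X^-)\rangle^2=k$. The codes of a positive pair differ with probability at most $6\zeta$. Therefore

$$\mathcal L_{\rm PC}(f)=-k+\mathbb E\|f(X)-f(X^+)\|^2\le-k+\frac{24\zeta}\rho=-k+\frac{96(k+1)^2\zeta}\tau .\qquad∎$$

## D Proof of Lemma 4.5

We use the theorem of Impagliazzo and Luby (1989) in its non-uniform form. *If one-way functions do not exist, then for every polynomial-size family $F$ and inverse polynomial $\eta'$ there is a polynomial-size randomized family $\mathrm{Inv}$ such that, for uniform $w$, the pairs $(w,F(w))$ and $(\mathrm{Inv}(F(w)),F(w))$ are within $\eta'$ in total variation.* The reduction treats each index $n$ separately, so it applies on any infinite index set.

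Invert the first output of a sampler and recompute the second. This gives the following fact.

$(*)$ For every samplable pair $(V,V')$, some polynomial-size randomized circuit $D$ makes $(V,D(V))$ $\eta'$-close to $(V,V')$.

Applying $(*)$ to $(X,Y)$ and fixing the coins proves the claim about labels.

Next apply $(*)$ to $(X,X^+)$, and iterate the resulting circuit $t$ times from $X$ to obtain $\hat Z$. Couple this chain with the true one, step by step. The true chain is stationary, so the first disagreement occurs at any given step with probability at most $\eta'$. Thus $(X,\hat Z)$ is samplable and $t\eta'$-close to $(X,Z)$.

Now apply $(*)$ to $((X,\hat Z_{<i}),\hat Z_i)$ to obtain $D_i$. One polynomial bounds the sizes for all $i$, because $(*)$ applies to the family that selects the most expensive $i$ for each $n$. By the triangle inequality, $(X,Z_{<i},D_i(X,Z_{<i}))$ is $(2t+1)\eta'$-close to $(X,Z_{\le i})$. Equivalently,

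$$\mathbb E\,\big|\Pr[D_i=1\mid X,Z_{<i}]-\Pr[Z_i=1\mid X,Z_{<i}]\big|\le(2t+1)\eta' .$$

Let $q_i$ be the average of independent runs of $D_i$, their number being the least power of two above $\eta'^{-2}$. This adds at most $\eta'$ to the expected error. Some fixing of the coins then has total error at most $n(2t+2)\eta'$. Take $\eta'=\eta/(n(2t+2))$. ∎

## E Proof of Theorem 4.1(a) and (b)

The function $\mathrm{OPT}$ is non-increasing with values in $[0,\Lambda]$. For an integer $\Delta\ge1$, telescoping gives $\sum_{S\ge0}(\mathrm{OPT}(S)-\mathrm{OPT}(S+\Delta))\le\Lambda\Delta$. Hence

$$\#\{S:\mathrm{OPT}(S)>\mathrm{OPT}(S+\Delta)+\delta\}\le\Lambda\Delta/\delta .\tag{5}$$

We may assume that $\varepsilon<1$.

**Part (a).** Put $\varepsilon'=\min\{\varepsilon/2,\delta/(4\Lambda)\}$. By Lemma 4.5, there are a polynomial $t$ and a polynomial-size model with $3B\zeta\le\varepsilon'$. Apply Theorem 4.3 with $\varepsilon'$, and let $\Delta$ be its bound on the added size. Both $\Delta$ and $1/\theta$ are polynomially bounded.

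For $S\ge\Delta$, scramble an optimal encoder of size at most $S-\Delta$. The result has size at most $S$, loss at most $\mathrm{OPT}(S-\Delta)+\delta/2$, and error at least $e(t,\theta)-\varepsilon$. By (5), this gives an $(S,\delta)$-minimizer for all but $\Delta+2\Lambda\Delta/\delta$ sizes. Let $r$ be a polynomial that exceeds this number, $t$ and $1/\theta$. Then $e(t,\theta)\ge e(r)$, which proves (N).

**Part (b).** Set

$$k=\lceil8r/\varepsilon\rceil,\qquad K=\frac{\varepsilon}{64r^2},\qquad\delta=\frac{K\varepsilon}{96r}.$$

Lemma 4.5 gives a polynomial-size label predictor $\hat y$ with error at most $\delta$. Let $\Delta$ be a polynomial number of gates that suffices to compute $\hat y(x)$ and apply a signed permutation $O_{\hat y(x)}$ to an embedding. By (5), all but polynomially many sizes satisfy $\mathrm{OPT}(S)\le\mathrm{OPT}(S+\Delta)+\delta$. Let $f$ be an $(S,\delta)$-minimizer for such a size.

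Let $(\bar X',X',Y')$ be an independent copy of $(\bar X,X,Y)$, and define

$$a=\mathbb E\|f(X)-f(X^+)\|^2,\qquad\chi=\mathbb E\big[\langle f(X),f(X')\rangle^2\,\mathbf 1\{Y\ne Y'\}\big].$$

A constant encoder has loss $K$, so $a\le K+\delta\le2K$.

To bound $\chi$, apply an independent uniform signed permutation $O_y$ to the embeddings of each class $y$. Inner products within a class are unchanged. Squared inner products across classes have mean $1/k$. So some choice has loss at most $\mathcal L_K(f)-K\chi+K/k$. Using $\hat y$ instead of the true label adds at most $8\delta+2K\delta\le10\delta$, and gives an encoder of size at most $S+\Delta$. Since $\mathcal L_K(f)\le\mathrm{OPT}(S+\Delta)+2\delta$,

$$\chi\le\frac1k+\frac{12\delta}K\le\frac\varepsilon{4r}.$$

Define the scores $g_j(x)=\mathbb E[\langle f(x),f(X')\rangle^2\,\mathbf 1\{Y'=j\}]$, which depend on $x$ only through $f(x)$. Given $\bar X$ and $\bar X'$, draw $(Z,Z')$ from a maximal coupling of $p_r(\cdot\mid\bar X)$ and $p_r(\cdot\mid\bar X')$, independently of $X,X'$. If $Z=Z'$, label consistency gives $Y=Y'$, and

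$$\langle f(X),f(X')\rangle^2\ge1-\|f(X)-f(X')\|^2\ge1-2\|f(X)-f(Z)\|^2-2\|f(X')-f(Z')\|^2 .$$

Taking expectations given $(\bar X,X)$ yields $g_Y(X)\ge\omega_r(\bar X)-D$, where $D\ge0$ and

$$\mathbb ED=4\,\mathbb E\|f(X)-f(Z)\|^2\le4(r+1)a\le8ra .$$

Here $X$ and $Z$ are $r+1$ steps apart, and $1-\lambda^{r+1}\le(r+1)(1-\lambda)$ for each eigenvalue $\lambda$ of $T$.

Let the head output the class with the highest score if that score is at least $1/(2r)$. Otherwise let it output the class $y_0$ that attains $e(r)$. It can err only if one of the following happens:

- the scores of the wrong classes sum to at least $1/(2r)$;
- $D>1/(2r)$;
- $\omega_r(\bar X)<1/r$ and $Y\ne y_0$.

By Markov's inequality, the error is at most $2r\chi+16r^2a+e(r)\le e(r)+\varepsilon$. ∎

## F Proof of Theorem 4.1(c)

We use the theorem of Håstad et al. (1999), again in its non-uniform form. *If one-way functions exist, then for an infinite set of $d$ there are polynomial-size maps $G:\{0,1\}^d\to\{0,1\}^{24d}$ whose outputs every polynomial-size family distinguishes from uniform with only negligible advantage.* Take the scheme of Section 5. It is samplable and label-consistent.

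**There is almost no overlap.** Choose $\Gamma$ uniformly. For $\xi\ne\xi'$, the string $G(w)\oplus G(w')\oplus\Gamma(\xi\oplus\xi')$ is uniform. By Hoeffding's inequality, its weight is at most $6d$ with probability at most $\exp(-3d)$. There are fewer than $2^{3d}$ triples $(w,w',\xi\oplus\xi')$, so we can fix $\Gamma$ for which all these weights exceed $6d$.

Only $6d$ positions are masked, so every view determines $\xi$. The walk $T$ therefore preserves $\xi$, and $\omega_t\le2^{-d}$ for every $t$. Hence $e(r)=1/2$ for all $r<2^d$.

**The ideal scheme.** Replace $G(w)\oplus\Gamma\xi$ by a uniform string. Let $T^\circ$ and $\mathcal L^\circ$ be the resulting operator and loss, with $k=K=2$.

The nonzero eigenvalues of $T^\circ$ are those of the chain on natural samples that masks coordinates and then resamples them. Parities diagonalize that chain. The eigenvalue of a parity is the probability that none of its coordinates is masked. Thus $T^\circ$ has eigenvalue $1$ on the span of $1$ and $Y$, and all its other eigenvalues lie in $[0,3/4]$.

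For an encoder $f$, let $\Pi$ be the orthogonal projection onto the span of its two coordinates. Let $F$ be the operator with kernel $2\langle f(x),f(x')\rangle$, so that $F=\Pi F\Pi$. Since $0\preceq\Pi T^\circ\Pi\preceq I$,

$$2\mathcal L^\circ(f)-4=\|F\|_{\rm HS}^2-2\operatorname{tr}(T^\circ F)\ge-\|\Pi T^\circ\Pi\|_{\rm HS}^2\ge-\operatorname{tr}(\Pi T^\circ\Pi).$$

The bound on the eigenvalues gives

$$\operatorname{tr}(\Pi T^\circ\Pi)\le\tfrac34\operatorname{tr}\Pi+\tfrac14\big(\|\Pi1\|^2+\|\Pi Y\|^2\big)\le2-\tfrac14\|Y-\Pi Y\|^2 .$$

So, in the ideal scheme, the linear probe $\operatorname{sign}(\Pi Y)$ has error at most

$$\|Y-\Pi Y\|^2\le8(\mathcal L^\circ(f)-1).\tag{6}$$

**Back to the real scheme.** The encoder $(1,Y)/\sqrt2$ has loss $1$. Hence every $(S,\delta)$-minimizer $f$ has real loss at most $1+\delta$.

One evaluation of the loss uses two independent natural samples, and can be computed to $n$ bits in polynomial size. Replacing the two generator outputs by uniform strings, one at a time, gives $\mathcal L^\circ(f)\le1+\delta+n^{-\omega(1)}$. By (6), the probe has ideal error at most $8\delta+n^{-\omega(1)}$.

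Normalizing the embedding does not change the sign of a linear form. So the probe is a linear threshold function of the bits of two integers, written in two's complement. Such a function has integer weights of polynomial bit length (Muroga, 1971), and hence a polynomial-size circuit. Its real and ideal errors therefore differ negligibly. The negligible terms are uniform over encoders of size at most $S$, because a non-uniform distinguisher can use the worst encoder for each $n$.

This proves (c). With $\delta=\varepsilon=1/100$, the bound in (N) fails at every polynomially bounded size $S\ge1$. So (N) is false when one-way functions exist. ∎
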